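# RECOVERY OF PERIODIC HÖLDER FUNCTIONS OF MANY VARIABLES WITH UNKNOWN ANISOTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the worst-case recovery, in the supremum norm, of a periodic function of $d$ variables from $m$ samples. Its Hölder seminorm of order $\alpha_i$ in the $i$-th variable is at most $\lambda^{\alpha_i}$, and the exponents are unknown apart from the constraint $\sum_i\alpha_i^{-1}\le r^{-1}$. We show that there are three regimes. If $\lambda$ is below a critical value of order $\min\{1,\sqrt r\}$, the supremum of the exponents $p$ for which the error is $O((\ln(d)/m)^p)$ equals $r$. Between the critical value and $2\pi$, it is positive but smaller than $r$. From $2\pi$ on, exponentially many samples are needed. For $\lambda=1$ and $r\ge6$, a polynomial-time method reaches the error $O(s^{-r})$ with $C\ln(d)\,s\ln^4(s)$ samples, which is optimal for $d\ge3$ up to powers of $\ln(s)$. The sampling points need structure: once $d\ge C\ln(m)$, independent uniform points miss the exponent $r$ with high probability, for every $r$, $\lambda$ and reconstruction method.

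***Keywords***— Functions in high dimensions, anisotropic Hölder classes, optimal recovery, tractability, random sampling.

## 1. INTRODUCTION

A function of many variables that arises in a simulation is often rough in a few directions and very smooth in the others. Usually one does not know beforehand which directions are which. In this paper we ask how many samples are then needed, when smoothness has its classical meaning.

Let $f:[0,1]^d\to\mathbb C$ be periodic and Hölder smooth of order $\alpha_i$ in the variable $x_i$, where

$$\sum_{i=1}^d\alpha_i^{-1}\le r^{-1}.\tag{1}$$

If $\alpha$ is known, a product grid of $m$ points adapted to $\alpha$ gives an approximation $\widetilde f$ with

$$\|f-\widetilde f\|_\infty\le C(\alpha,d)\,\|f\|_{C^\alpha}\,m^{-r},\tag{2}$$

see [10]. The exponent is independent of $d$. One would like to keep it when $\alpha$ is unknown, with only a mild dependence on $d$ elsewhere.

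Cohen, DeVore, Foucart and Rauhut [4] proposed the model (1) with unknown $\alpha$, but worked with weighted Fourier algebras in place of Hölder spaces. For these they announced the error $O(s^{-r})$ from $O(\ln(d)\,s\ln^4(s))$ independent random samples, using $\ell_1$-minimization over up to $Cs\,d^{\ln(s)}$ frequencies. This does not settle the Hölder case. Already for $d=1$, passing to the Fourier algebra costs $1/2$ in the exponent, and it is impossible in general for $r\le1/2$ [14].

Later results on unknown anisotropy of this kind concern fixed $d$. Temlyakov [11, 12] constructed points that serve all $\alpha$ in the supremum norm. His constants depend on $d$, and his method selects the approximation space by comparing true errors, which requires more than the samples. Adcock and Gupta [1] showed that independent random points are nearly optimal for anisotropic Sobolev classes with $r>1/2$. There the error is measured in $L_2$, with constants depending on $\alpha$ and $d$.

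We treat the Hölder problem with constants independent of $\alpha$ and $d$. The normalization then matters, so we bound the $i$-th seminorm by $\lambda^{\alpha_i}$. The usual unit ball corresponds to $\lambda=1$. Our results are as follows.

- The sample count and the rate of [4] hold for Hölder classes if $\lambda=1$ and $r\ge6$. They hold for every $r>0$ if $\lambda\le\min\{1,\sqrt r\}/40$. For every $\lambda<2\pi$ and $r>0$, the same samples give a positive algebraic rate. The reconstruction takes polynomial time (Theorem 2).
- A restriction of this type is necessary. The exponent $r$ is lost above a critical value $\lambda_*(r)\asymp\min\{1,\sqrt r\}$. For $\lambda<2\pi$ we find the optimal exponent asymptotically, both as $r\to0$ and as $r\to\infty$ (Theorems 3 and 4).
- In high dimensions, independent uniform points do not attain the exponent $r$ uniformly over the class (Theorem 5).

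Our method samples along randomly placed lines and reads off from them how many frequencies each variable needs. To separate the variables we use hashing, as DeVore, Petrova and Wojtaszczyk [7] did for functions of few variables. We combine it with medians, as is common in sketching [2].

## 2. APPROXIMATION ON FREQUENCY BOXES

Let $\mathbb T=\mathbb R/\mathbb Z$, $[d]=\{1,\dots,d\}$ and $e_j(x)=e^{2\pi\mathrm i j\cdot x}$. Polynomials are trigonometric unless stated otherwise. For $g\in C(\mathbb T)$, let $E(g,n)$ be the error of best uniform approximation by polynomials of degree at most $n$. For $f\in C(\mathbb T^d)$, let $E_i(f,n)$ be the supremum of $E(g,n)$ over the restrictions $g$ of $f$ to lines in the $i$-th coordinate direction.

A box of $s$ frequencies can involve about $\ln(s)$ variables. A constant factor lost in each variable therefore changes the rate, and we need kernels whose norm can be brought close to one. Fix an integer $a\ge1$ and put

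$$\Lambda=\Lambda_a:=\min\{\sqrt7,\;e^{170/a^2}\},\qquad N(0):=1,\qquad N(n):=3an\quad(n\ge1).$$

**Lemma 1.** *For each $n\ge1$ there are integers $v,w$ with $2v+w\le N(n)$, polynomials $q,q'$ with frequencies in $[0,w-1]$ and $[-v,v-w+1]$ respectively, and a measure $\mu$ on $\mathbb T$, such that*

$$\|\mu\|\,\|q\|_2\,\|q'\|_2\le\Lambda$$

*and the Fourier coefficients of $V_n:=\mu*(qq')$ equal $1$ on $[-n,n]$. Here $\|\mu\|$ is the total variation.*

*Proof.* For any $w\ge1$ consider

$$q=\frac1w\sum_{j=0}^{w-1}e_j,\qquad q'=\sum_{j=-n-w+1}^{n}e_j,\qquad v=n+w-1.\tag{3}$$

The coefficients of $qq'$ equal $1$ on $[-n,n]$, and $\|q\|_2^2\|q'\|_2^2=(2n+w)/w$. For $w=\lceil n/3\rceil$ this quotient is at most $7$, and $2v+w=2n+3w-2\le3n$. Taking $\mu=\delta_0$ proves the lemma for $a\le13$, where $\Lambda=\sqrt7$.

For $a\ge14$ we correct the Fejér–Korovkin kernel. Let $w=an$, $v=w-1$ and

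$$q=\sqrt{\frac2{w+1}}\sum_{j=0}^{w-1}\sin\Big(\frac{\pi(j+1)}{w+1}\Big)e_j,\qquad q'=\overline q.$$

Then $P=|q|^2$ is an even probability density whose first Fourier coefficient is $\cos(\pi/(w+1))$. Since $x^2\le(1-\cos2\pi x)/8$ for $|x|\le1/2$, we have $\int_{-1/2}^{1/2}x^2P(x)\,dx\le\pi^2/(16w^2)$.

Let $U_n$ be the de la Vallée Poussin kernel, that is, the product of the two polynomials in (3) for $w=n$. It has degree $2n-1$, and $\|U_n\|_1\le\sqrt3$. By Taylor's formula and Bernstein's inequality, $Q:=U_n-P*U_n$ satisfies

$$\|Q\|_1\le\frac12\cdot\frac{\pi^2}{16a^2n^2}\,(4\pi n)^2\sqrt3\le\frac{85}{a^2}<\frac12.$$

Set $\mu=\delta_0+Q+Q*Q+\cdots$. Then $\|\mu\|\le(1-85/a^2)^{-1}\le e^{170/a^2}=\Lambda$. On $[-n,n]$ we have $\widehat\mu=(1-\widehat Q)^{-1}=1/\widehat P$, as required. ∎

For $n=0$ we take $V_0=q=q'=1$, $\mu=\delta_0$, $v=0$ and $w=1$. Let $V_n^{(i)}$ denote convolution with $V_n$ in the variable $x_i$. Since $\|V_n\|_1\le\Lambda$,

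$$\|f-V_n^{(i)}f\|_\infty\le(1+\Lambda)E_i(f,n).\tag{4}$$

Now let $\mathbf n=(n_1,\dots,n_d)$ have at most $k$ nonzero entries. The operator $V_{\mathbf n}:=\prod_iV^{(i)}_{n_i}$ has norm at most $\Lambda^k$, and telescoping gives

$$\|f-V_{\mathbf n}f\|_\infty\le\Lambda^k\sum_i\|f-V^{(i)}_{n_i}f\|_\infty.\tag{5}$$

Next we replace convolutions by samples. A *shape* is a vector $\mathbf N\in\{1,3,4,5,\dots\}^d$, and its size is $|\mathbf N|=\prod_iN_i$. We write $\mathbf N(\mathbf n)=(N(n_1),\dots,N(n_d))$. A finite family $Y\subset\mathbb T^d$ is *stable* for $\mathbf N$ if

$$\tfrac12\|p\|_2^2\le\frac1{\#Y}\sum_{y\in Y}|p(y)|^2\le\tfrac32\|p\|_2^2$$

for all $p$ with frequencies in $\prod_i[0,N_i-1]$. The same then holds for every translate of this box. If $Y$ consists of independent uniform points, the matrix Chernoff inequality [13], applied as in [3], gives

$$\mathbb P(Y\text{ is not stable for }\mathbf N)\le2|\mathbf N|\exp\Big(-\frac{\#Y}{10|\mathbf N|}\Big).\tag{6}$$

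**Lemma 2.** *Let $\mathbf n$ have at most $k$ nonzero entries, and let $Y$ be stable for $\mathbf N(\mathbf n)$. There is a linear map $R_{\mathbf n}$, using only values on $Y$, such that for all $f\in C(\mathbb T^d)$*

$$\|R_{\mathbf n}f\|_\infty\le2\Lambda^k\max_Y|f|,\qquad\|f-R_{\mathbf n}f\|_\infty\le4\Lambda^{2k}\sum_i\|f-V^{(i)}_{n_i}f\|_\infty.$$

*Proof.* Let $q,q',\mu$ now be the tensor products of the objects attached to $n_1,\dots,n_d$, with parameters $v_i,w_i$. Let $\Pi$ be the least squares fit on $Y$ by polynomials with frequencies in $S=\prod_i[-v_i-w_i+1,v_i]$. Stability applies to this box, because $2v_i+w_i\le N(n_i)$. Define

$$F(x)=\int_{\mathbb T^d}\Pi\big[f\,q(x-\cdot)\big](t)\;q'(x-t)\,dt,\qquad R_{\mathbf n}f=\mu*F.$$

Both are polynomials of degree at most $v_i$ in $x_i$. The frequencies of $q(x-\cdot)$ lie in $S$. Using stability twice, we get

$$\big\|\Pi[f\,q(x-\cdot)]\big\|_2\le\sqrt3\,\|q\|_2\max_Y|f|.$$

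The first estimate follows from the Cauchy–Schwarz inequality.

Put $p=V_{\mathbf n}f$. The frequencies of $p\,q(x-\cdot)$ also lie in $S$, so $\Pi$ reproduces this product and $R_{\mathbf n}p=V_{\mathbf n}p$. Hence

$$f-R_{\mathbf n}f=(f-p)+V_{\mathbf n}(f-p)-R_{\mathbf n}(f-p).$$

The norm of the right side is at most $4\Lambda^k\|f-p\|_\infty$, and (5) completes the proof. ∎

## 3. RECOVERY VIA SAMPLING ALONG LINES

It remains to choose $\mathbf n$ from the data. We do so one variable at a time, by means of a univariate test.

For $M\ge4$ and $z=(z_0,\dots,z_{M-1})$, put $\nu=\lfloor M/3\rfloor$ and

$$J_Mz(x)=\frac1M\sum_uz_uU_\nu(x-u/M).$$

This operator recovers polynomials of degree at most $\nu$ from their values on the grid, since $3\nu-1<M$. Also $\|J_Mz\|_\infty\le3\|z\|_\infty$, since $U_\nu$ is twice a Fejér kernel minus another one, both of degree less than $M$. For $0\le n\le M/3$ define the seminorm

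$$\sigma_n(z)=\max_u|z_u-(V_n*J_Mz)(u/M)|.$$

We write $\sigma_n(g)$ when $z_u=g(u/M)$.

**Lemma 3.** *For $g\in C(\mathbb T)$ and $0\le n,n'\le M/3$,*

$$\sigma_n(z)\le9\|z\|_\infty,\qquad\sigma_n(g)\le9E(g,n),\qquad\|g-V_n*g\|_\infty\le3\sigma_n(g)+31E(g,n').$$

*Proof.* The first bound holds because $1+3\Lambda\le9$. The second follows, since $\sigma_n$ vanishes on polynomials of degree at most $n$.

For the third, let $p$ be a best approximation to $g$ of degree at most $n'$. Then $J_M$ reproduces both $p$ and $p-V_n*p$, so

$$\|p-V_n*p\|_\infty\le3\sigma_n(p)\le3\sigma_n(g)+27E(g,n').$$

Replacing $p$ by $g$ on the left adds at most $(1+\Lambda)E(g,n')\le4E(g,n')$. ∎

**The sampling points.** Fix integers $s\ge3$ and $d\ge2$, and a large absolute constant $C_0$. Let $D=\lceil8\ln s\rceil$, and let $L$ be the least odd integer above $C_0\ln(s)\ln(d)$. The letter $M$ ranges over the powers of two in $[4,2s]$. Choose independently:

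- uniformly random maps $h_l:[d]\to[D]$, for $l\in[L]$;
- families $Y_{l,M}$ of $\lceil20(s/M)\ln(16s)\rceil$ independent uniform points of $\mathbb T^d$;
- a family $Y_0$ of $\lceil C_0s\ln(s)\ln(d)\rceil$ such points.

To each $y\in Y_{l,M}$ and $j\in[D]$ we attach a *line* of $M$ points. Its $u$-th point is obtained from $y$ by setting all coordinates in $h_l^{-1}(j)$ equal to $u/M$. The sampling set $X$ consists of $Y_0$ and all these lines. Thus

$$\#X\le C\ln(d)\,s\ln^4(s)\tag{7}$$

with an absolute constant $C$.

Consider a triple $(I,i,\mathbf N)$, where $I\subset[d]$ has at most $\ln s$ elements, $i\in[d]$, and $\mathbf N$ is a shape of size at most $s$. We call $l$ *good* for this triple if the following two conditions hold.

(G1) $h_l(i)\notin h_l(I\setminus\{i\})$.

(G2) If $N_i>1$ and $M$ is the least power of two with $M\ge N_i$, then $Y_{l,M}$ is stable for the shape obtained from $\mathbf N$ by replacing $N_i$ with $1$.

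**Lemma 4.** *With probability at least $1-1/s$, the family $Y_0$ is stable for all shapes of size at most $s$, and for every triple more than half of the indices $l$ are good.*

*Proof.* With $c=2+\ln d$, the number of shapes of size at most $s$ is bounded by

$$s^c\Big(1+\sum_{N\ge3}N^{-c}\Big)^d\le s^c(1+1/d)^d\le e\,s^c.$$

There are therefore at most $\exp(C\ln(s)\ln(d))$ triples.

For a given triple and a given $l$, condition (G1) fails with probability at most $\#I/D\le1/8$. The shape in (G2) has size at most $2s/M$, so (G2) fails with probability at most $1/8$ by (6). By Hoeffding's inequality, half or more of the indices are bad with probability at most $e^{-L/8}$. A union bound over the triples, together with (6) and a union bound over the shapes for $Y_0$, proves the claim if $C_0$ is large enough. ∎

We fix a realization with these properties. It depends only on $s$ and $d$.

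**The reconstruction.** Its parameters are the integer $a$ and a tolerance $\eta\ge0$.

1. For $3n\le M$, let $\sigma(l,j,M,n)$ be the largest value of $\sigma_n$ on the data from the lines attached to $Y_{l,M}$ and $j$. For $i\in[d]$ and $0\le n\le s/3$ put
$$\widetilde E_i(n)=\max_{M\ge3n}\ \operatorname*{median}_{l\in[L]}\ \sigma(l,h_l(i),M,n).$$
2. Let $\widetilde n_i(\tau)$ be the least $n$ with $\widetilde E_i(n)\le\tau$. Choose the least $\tau\ge9\eta$ for which all $\widetilde n_i(\tau)$ exist and $|\mathbf N(\widetilde{\mathbf n}(\tau))|\le s$. Write $\widetilde{\mathbf n}=\widetilde{\mathbf n}(\tau)$.
3. Apply $R_{\widetilde{\mathbf n}}$ to the data on $Y_0$, and call the result $\widetilde f$.

The threshold in the second step exists, because $\widetilde{\mathbf n}(\tau)=0$ for large $\tau$. It equals $9\eta$ or one of the numbers $\widetilde E_i(n)$, and it can be found by sorting and bisection. The third step is linear algebra with at most $s$ unknowns, repeated for at most $s$ frequencies of $q$. The whole method takes $s^{O(1)}d\ln(d)$ operations in the real number model, counting an elementary function evaluation as one operation.

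**Theorem 1.** *Let $g\in C(\mathbb T^d)$ depend only on the variables in a set $I$ with $k=\#I\le\ln s$. Suppose that the data differ from $g$ on $X$ by at most $\eta$. Then, for every $\mathbf n$ supported in $I$ with $|\mathbf N(\mathbf n)|\le s$,*

$$\|g-\widetilde f\|_\infty\le1000\,(k+1)^2\Lambda^{4k}\Big(\eta+\max_iE_i(g,n_i)\Big).$$

*Proof.* Put $t=\eta+\max_iE_i(g,n_i)$. For a given $i$, goodness refers to the triple $(I,i,\mathbf N(\mathbf n))$. Let $g_y$ be the univariate function obtained from $g$ by freezing all variables except $x_i$ at their values in $y$. If $l$ is good, then by (G1) the data on the line attached to $y\in Y_{l,M}$ and $h_l(i)$ differ from the grid values of $g_y$ by at most $\eta$. This holds for every $M$.

*The threshold is small.* Lemma 3 gives $\widetilde E_i(0)\le9\eta$ for $i\notin I$, and $\widetilde E_i(n_i)\le9t$ for all $i$. Hence $\widetilde{\mathbf n}$ is supported in $I$. Moreover $\widetilde{\mathbf n}(9t)\le\mathbf n$ entrywise, so the chosen threshold satisfies $\tau\le9t$.

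*The chosen degrees suffice.* Fix $i\in I$ and let $G=g-V^{(i)}_{\widetilde n_i}g$. We claim that

$$\|G\|_\infty\le226\,k\Lambda^{2k}t.\tag{8}$$

If $\widetilde n_i\ge n_i$, this follows from (4). Otherwise $n_i\ge1$. Take $M$ as in (G2), so that $M\ge3n_i>3\widetilde n_i$. More than half of the indices $l$ satisfy $\sigma(l,h_l(i),M,\widetilde n_i)\le9t$, and therefore one of them is good. For this $l$ and all $y\in Y_{l,M}$ we have $\sigma_{\widetilde n_i}(g_y)\le18t$. By Lemma 3,

$$\|g_y-V_{\widetilde n_i}*g_y\|_\infty\le54t+31t=85t.$$

For $\xi\in\mathbb T$, let $G_\xi$ be the function on $\mathbb T^d$ obtained from $G$ by freezing $x_i$ at $\xi$. We have just shown that $|G_\xi|\le85t$ on $Y_{l,M}$. This function depends only on the variables $j\in I\setminus\{i\}$. For these, the convolutions commute and (4) gives

$$\|G_\xi-V^{(j)}_{n_j}G_\xi\|_\infty\le(1+\Lambda)^2t\le14t.$$

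By (G2), we may apply Lemma 2 on $Y_{l,M}$, with the $i$-th entry of $\mathbf n$ replaced by $0$. It yields

$$\|G_\xi\|_\infty\le2\Lambda^k\cdot85t+4\Lambda^{2k}\cdot14kt,$$

which proves (8).

Finally, Lemma 2 on $Y_0$ and (8) give

$$\|g-\widetilde f\|_\infty\le4\Lambda^{2k}\cdot226k^2\Lambda^{2k}t+2\Lambda^k\eta.\qquad∎$$

## 4. HÖLDER CLASSES IN HIGH DIMENSIONS

Write $\alpha=\ell+\vartheta$ with an integer $\ell\ge0$ and $0<\vartheta\le1$. For a periodic function $g\in C^\ell$ put

$$|g|_\alpha=\sup_{x\ne y}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^\vartheta}.$$

We need two standard facts. The first is

$$|g|_\alpha\le2A\omega^\alpha\quad\text{if}\quad\|g^{(j)}\|_\infty\le A\omega^j\ \text{ for }j=\ell,\ell+1.\tag{9}$$

It follows from $\min\{2,u\}\le2u^\vartheta$. For a polynomial of degree $n$ it applies with $A=\|g\|_\infty$ and $\omega=2\pi n$. The second is

$$E(g,n)\le\pi\,(2\pi(n+1))^{-\alpha}|g|_\alpha.\tag{10}$$

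To check the constant, put $h=1/(2\pi(n+1))$ and $g_h(x)=h^{-1}\int_0^hg(x+u)\,du$. Favard's inequality [6] states that $E(g,n)\le\frac\pi2h^j\|g^{(j)}\|_\infty$. Apply it to $g-g_h$ with $j=\ell$, and to $g_h$ with $j=\ell+1$. Each contributes at most $\frac\pi2h^\alpha|g|_\alpha$.

For $r,\lambda>0$, the class $\mathcal H^d_{r,\lambda}$ consists of all $f\in C(\mathbb T^d)$ with $\|f\|_\infty\le1$ for which there is an $\alpha\in(0,\infty]^d$, satisfying (1), such that

$$|g|_{\alpha_i}\le\lambda^{\alpha_i}$$

for every $i$ and every restriction $g$ of $f$ to a line in direction $i$. For $\alpha_i=\infty$ we require instead that $f$ does not depend on $x_i$. No condition is placed on mixed derivatives. After rescaling, these are the functions of period $\lambda$ with seminorms at most one. From now on we write

$$b=2\pi/\lambda,\qquad\beta=\ln b.$$

By (10), members of the class satisfy

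$$E_i(f,n)\le\pi\,(b(n+1))^{-\alpha_i}.\tag{11}$$

**Theorem 2.** *Let $r>0$ and $0<\lambda<2\pi$. Choose an integer $a\ge1$ and a number $\theta<\beta$ with*

$$\frac{4\ln\Lambda_a}{r}<\theta\le\ln(3a),\qquad\text{and put}\qquad\kappa=\min\Big\{1,\frac{\beta-\theta}{\ln(3a)}\Big\}.\tag{12}$$

*For $s\ge3$ and $d\ge2$, the method of Section 3, with a tolerance depending only on $r,\lambda,a,\theta,s$, uses at most $C\ln(d)\,s\ln^4(s)$ samples and satisfies*

$$\|f-\widetilde f\|_\infty\le C's^{-\kappa r}\qquad\text{for all }f\in\mathcal H^d_{r,\lambda}.$$

*Here $C$ is absolute, and $C'$ depends only on $r,\lambda,a,\theta$. An admissible pair $(a,\theta)$ always exists. One can achieve $\kappa=1$ if $\lambda\le\min\{1,\sqrt r\}/40$, and also if $r\ge4$ and $\lambda\le\frac{2\pi}3e^{-4/r}$. The latter case includes $\lambda=1$, $r\ge6$.*

*Proof.* Put $\zeta=\ln(3a)$ and

$$K=\frac{\ln s}{\max\{\beta-\theta,\zeta\}},\qquad\text{so that}\qquad K\le\ln s,\quad(\beta-\theta)K=\kappa\ln s.$$

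Let $f$ have smoothness vector $\alpha$, and let $I=\{i:\alpha_i\le rK\}$. By (1), $k=\#I\le K$. Obtain $g$ from $f$ by freezing the variables outside $I$ at zero. Changing one variable at a time and using (11) and (1), we find

$$\|f-g\|_\infty\le2\pi\sum_{i\notin I}b^{-\alpha_i}\le\frac{2\pi}r\sup_{u\ge rK}ub^{-u}\le2\pi\Big(K+\frac1{r\beta}\Big)b^{-rK}=:\eta.$$

This is the tolerance that we use.

Let $T=\kappa\ln s+\theta k$. Define $n_i=\lfloor e^{Tr/\alpha_i}/b\rfloor$ for $i\in I$, and $n_i=0$ otherwise. By (11), $E_i(g,n_i)\le\pi e^{-rT}$ for all $i$.

We check that $|\mathbf N(\mathbf n)|\le s$. Suppose that $j$ of the $n_i$ are nonzero. Each of the other $k-j$ indices in $I$ has $r/\alpha_i\ge1/K$. Using (1), then $T/K\ge\beta-\theta$, and then $\theta\le\zeta$, we obtain

$$\begin{aligned}\ln|\mathbf N(\mathbf n)|&\le j(\zeta-\beta)+T\Big(1-\frac{k-j}K\Big)\\&\le T+j(\zeta-\beta)+(k-j)(\theta-\beta)\\&\le\kappa\ln s+k(\zeta+\theta-\beta).\end{aligned}$$

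If $\zeta\le\beta-\theta$, this is at most $\ln s$. Otherwise it is at most $\kappa\ln s+K(\zeta+\theta-\beta)=K\zeta=\ln s$.

Theorem 1 therefore applies. Since $\Lambda^4<e^{r\theta}$, we have $(u+1)^3\Lambda^{4u}\le C_1e^{r\theta u}$ for all $u\ge0$. Consequently

$$\|f-\widetilde f\|_\infty\le C_2\big(e^{r\theta K}b^{-rK}+e^{r\theta k}e^{-rT}\big)=2C_2\,s^{-\kappa r}.$$

For the last assertions, note that $4\ln\Lambda_a\le\min\{\ln49,\,680/a^2\}$. Hence both of the following choices are admissible, provided that $\theta<\beta$:

$$0<\theta\le1,\qquad a=\lceil27/\sqrt{r\theta}\,\rceil;\tag{13}$$

$$r\ge4,\qquad\theta=4/r,\qquad a=1.\tag{14}$$

We have $\theta<\beta$ and $\kappa=1$ as soon as $b\ge3ae^\theta$. This gives the two stated ranges, from (13) with $\theta=1$ and from (14) respectively. ∎

The sampling points are the same for all $r$ and $\lambda$. In fixed dimension the reconstruction needs no prior information either. For $s\ge e^d$, apply Theorem 1 with $a=1$, $\eta=0$, $I=[d]$ and $n_i=\lfloor s^{r/\alpha_i}/3\rfloor$. This gives the error $C(d)\|f\|_{C^\alpha}s^{-r}$ simultaneously for all $\alpha$ and $r$ satisfying (1).

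## 5. THE OPTIMAL EXPONENT

Let $\mathcal E(m,d)$ be the infimum of the worst-case uniform error on $\mathcal H^d_{r,\lambda}$, taken over all sets of $m$ points and all reconstruction maps. We define the optimal exponent by

$$\varrho(r,\lambda)=\sup\Big\{p\ge0:\ \sup_{m\ge1,\ d\ge2}\Big(\frac m{\ln d}\Big)^p\,\mathcal E(m,d)<\infty\Big\}.$$

If $f$ belongs to the class and vanishes at the sampling points, the error for $f$ or for $-f$ is at least $\|f\|_\infty$. This also applies to deterministic adaptive sampling, if we use the points selected for the zero function.

We need a bump with small support whose seminorms are as small as those of a polynomial of degree one. Two earlier results show the same square-root effect. Krieg [8] obtained it with radial bumps for a fixed order of smoothness, and Dai and Prymak [5] for norming sets of polynomials of degree one in each variable. Here the order grows with the number of variables, and the function has to vanish exactly at the samples.

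**Lemma 5.** *For $\alpha\ge1$ and $k\ge1$ there is a continuous $F:\mathbb T^k\to[0,1]$ with $F(0)=1$, such that all its restrictions $g$ to coordinate lines satisfy $|g|_\alpha\le4(2\pi)^\alpha$, and the set $\{F\ne0\}$ has measure at most $(1600\,\alpha/k)^{k/2}$.*

*Proof.* Put $u(x)=\sum_i\sin^2(\pi x_i)$, $R=64\alpha\ln18$ and $R_j=(2-2^{-j})R$. For $j\ge0$, perform $8^j$ trials with success probability $\sin^2(\pi x_i)$ for each $i$, all independently. Let $Z_j$ be the total number of successes divided by $8^j$, so that $\mathbb EZ_j=u(x)$. The function

$$\chi_j(x)=\mathbb P(Z_j\le R_j)$$

is a polynomial of degree at most $8^j$ in each variable, with $0\le\chi_j\le1$ and $\chi_j(0)=1$.

Let $\Delta=2^{-j-2}R$, so that $R_j+\Delta$ is the midpoint of $R_j$ and $R_{j+1}$. If $u(x)\ge R_j+\Delta$, Chernoff's lower tail bound gives

$$\chi_j(x)\le\exp\Big(-\frac{8^j(u-R_j)^2}{2u}\Big)\le\exp\Big(-\frac{8^j\Delta^2}{4R}\Big)=18^{-\alpha2^j}.\tag{15}$$

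Here we used that $(u-R_j)^2/u$ increases for $u\ge R_j$. If $u(x)\le R_j+\Delta$, the upper tail bound gives

$$1-\chi_{j+1}(x)\le\exp\Big(-\frac{8^{j+1}\Delta^2}{2(u+\Delta)}\Big)\le18^{-\alpha2^j}.$$

The product $F_j=\chi_0\cdots\chi_j$ has degree at most $9^j$ in each variable. By the two bounds above,

$$0\le F_j-F_{j+1}\le\chi_j(1-\chi_{j+1})\le18^{-\alpha(j+1)}.$$

So $F_j$ converges uniformly to a function $F$ with $F(0)=1$. By (9), the seminorms of $F$ are at most

$$2(2\pi)^\alpha\Big(1+\sum_{j\ge0}9^{\alpha(j+1)}18^{-\alpha(j+1)}\Big)\le4(2\pi)^\alpha.$$

By (15), $F$ vanishes where $u\ge2R$. Since $u(x)\ge4\|x\|_2^2$ on $[-\frac12,\frac12]^k$, the set $\{F\ne0\}$ lies in a Euclidean ball of radius $\sqrt{R/2}$. Its volume is at most $(\pi eR/k)^{k/2}$, and $\pi eR\le1600\alpha$. ∎

**Theorem 3.** *Let $r,\lambda>0$.*

*(a) Let $1\le k\le d$. Suppose that $m<3^k$, or that $kr\ge1$ and $m<(40\sqrt r)^{-k}$. Then*
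$$\mathcal E(m,d)\ge\tfrac14\min\{1,b^{-kr}\}.$$

*(b) There are $c,s_0>0$, depending only on $r$ and $\lambda$, such that for all integers $s\ge s_0$ and $d\ge3$,*
$$\mathcal E(m,d)\ge c\,s^{-r}(\ln s)^{-13r}\qquad\text{if }m<s\log_4(d-1).$$

*Proof.* (a) We use functions of $x_1,\dots,x_k$ with $\alpha_1=\dots=\alpha_k=kr$. If $m<3^k$, a dimension count as in [9] gives a polynomial $F$, of degree at most one in each of these variables, that vanishes at all sampling points and has $\|F\|_\infty=1$. In the other case, take a uniformly random translate of the function in Lemma 5. The probability that it is nonzero at some sampling point is at most $m(40\sqrt r)^k<1$, so some translate $F$ vanishes at all of them. In both cases $\frac14\min\{1,b^{-kr}\}F$ belongs to the class, by (9) or by Lemma 5.

(b) One of the slabs $\nu/s\le x_1<(\nu+1)/s$ contains at most $m/s$ sampling points. For each coordinate $i\ge2$, record in which quarter of $[0,1)$ each of these points lies. Since $4^{m/s}<d-1$, two coordinates $i\ne j$ have the same record. Thus $|x_i-x_j|<1/4$ at all sampling points in the slab.

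Fix a smooth function $\varphi$ supported in $(0,1)$, and a periodic Gevrey function $\psi$ vanishing on $[-\frac14,\frac14]$. We take both of supremum norm one, with $\|\psi^{(A)}\|_\infty\le(CA^2)^A$ for all integers $A\ge1$. The function

$$f(x)=c\,s^{-\alpha_1}\varphi(sx_1-\nu)\,\psi(x_i-x_j),\qquad x\in[0,1)^d,$$

vanishes at all sampling points. Choose

$$\alpha_i=\alpha_j=A=\Big\lfloor\frac{r\ln s}{3\ln\ln s}\Big\rfloor,\qquad\frac1{\alpha_1}=\frac1r-\frac2A.$$

For large $s$ we have $r\le\alpha_1\le r+4r^2/A\le2r$, and hence $s^{\alpha_1}\le s^r(\ln s)^{13r}$. The condition in direction $1$ holds by (9) if $c=c(r,\lambda)\le1$ is small. The conditions in directions $i$ and $j$ hold because $(CA^2/\lambda)^A\le(\ln s)^{3A}\le s^r$ for large $s$. Thus $f\in\mathcal H^d_{r,\lambda}$. ∎

Part (b) shows that, for $\kappa=1$ and $d\ge3$, the number of samples in Theorem 2 is optimal up to powers of $\ln(s)$. In particular, the factor $\ln(d)$ cannot be turned into an additive term. Part (a) holds even if $\alpha$ is known in advance. We can now combine the upper and lower bounds.

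**Theorem 4.** *For every $r>0$ there is a number $\lambda_*(r)$ with*

$$\tfrac1{40}\min\{1,\sqrt r\}\le\lambda_*(r)\le\min\{2\pi/3,\ 80\pi\sqrt r\}$$

*such that*

- *$\varrho(r,\lambda)=r$ for $0<\lambda<\lambda_*(r)$;*
- *$0<\varrho(r,\lambda)<r$ for $\lambda_*(r)<\lambda<2\pi$;*
- *$\mathcal E(m,d)\ge1/4$ for $\lambda\ge2\pi$ and all $m<3^d$.*

*Moreover, $\lambda_*(r)\to2\pi/3$ as $r\to\infty$. For each fixed $\lambda<2\pi$,*

$$0\le r\min\{1,\log_3(2\pi/\lambda)\}-\varrho(r,\lambda)\le4\qquad\text{for }r\ge4,\tag{16}$$

$$\varrho(r,\lambda)=(2+o(1))\,\frac{r\ln(2\pi/\lambda)}{\ln(1/r)}\qquad\text{as }r\to0.\tag{17}$$

*Proof.* The statement for $\lambda\ge2\pi$ is Theorem 3(a) with $k=d$.

Let $\lambda<2\pi$, and put $M_r=\max\{3,1/(40\sqrt r)\}$. Apply Theorem 3(a) with $d=k\to\infty$ and $m=\lceil M_r^k\rceil-1$, and Theorem 3(b) with $d=3$. Together with Theorem 2 and the trivial bound $\mathcal E\le1$, this gives

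$$r\min\Big\{1,\frac{\beta-\theta}{\ln(3a)}\Big\}\le\varrho(r,\lambda)\le r\min\Big\{1,\frac\beta{\ln M_r}\Big\}\tag{18}$$

for every admissible pair $(a,\theta)$. In particular $\varrho>0$.

The classes increase with $\lambda$, so $\varrho$ is nonincreasing in $\lambda$. Define $\lambda_*(r)=\sup\{\lambda:\varrho(r,\lambda)=r\}$. By (18), $\lambda_*(r)\le2\pi/M_r$. The lower bound for $\lambda_*$ and its limit follow from the two ranges in Theorem 2.

Estimate (16) is (18) with the choice (14). If $4/r\ge\beta$, that choice is not available, but then $\varrho\ge0$ already suffices. For (17), use (13) with $\theta$ fixed. Both $\ln(3a)$ and $\ln M_r$ equal $\frac12\ln(1/r)+O(1)$ as $r\to0$, and $\theta$ can be taken arbitrarily small. ∎

Theorem 4 does not give the exact value of $\lambda_*(r)$, or of the exponent in the intermediate regime, at a fixed $r$.

Periodicity cannot be dropped. On the cube, algebraic polynomials that are affine in each variable have zero seminorms for $\alpha_i=dr>1$. They form a space of dimension $2^d$, so the dimension count gives the curse of dimensionality for every $\lambda$.

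## 6. INDEPENDENT RANDOM POINTS

The sampling points in [1] and [4] are independent and uniformly distributed. We show that such points cannot replace the lines of Section 3. On them, a function that is rough in one variable can imitate arbitrary small data.

**Lemma 6.** *Let $r,\lambda,\varepsilon>0$. There is a constant $C$ such that the following holds for $m,d\ge C$. If $x^1,\dots,x^m$ are independent and uniform in $\mathbb T^d$, then with probability at least $1-C/m$ every vector $z$ with $\|z\|_\infty\le m^{-r-\varepsilon}$ is the sample vector of some $f\in\mathcal H^d_{r,\lambda}$ with $\|f\|_\infty\le m^{-r}$.*

*Proof.* For an integer $J>r$ let $\alpha_1=(1/r-1/J)^{-1}$. Fix $J$ so large that

$$(1+2/J)\alpha_1+6/J<r+\varepsilon.\tag{19}$$

In particular $6/J<\varepsilon$. Put $w=m^{-1-2/J}$, and call two sampling points neighbors if their first coordinates are within distance $w$ in $\mathbb T$.

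The probability that some point has $J$ or more neighbors is at most $m^{J+1}(2w)^J=2^J/m$. The probability that two points are within distance $m^{-3/J^2}$ in each of the coordinates $2,\dots,J^2+1$ is at most $2^{J^2}/m$. Assume that neither event occurs.

For each neighbor $x^{\nu'}$ of $x^\nu$, choose one of these coordinates, say $i$, in which their distance exceeds $m^{-3/J^2}$. Form the factor

$$\frac{\sin^2\pi(x_i-x_i^{\nu'})}{\sin^2\pi(x^\nu_i-x_i^{\nu'})}.$$

The product $P_\nu$ of these factors equals $1$ at $x^\nu$ and vanishes at its neighbors. It has degree at most $J$ and does not depend on $x_1$. Moreover $\|P_\nu\|_\infty\le m^{6/J}$.

Take a smooth $\varphi$ supported in $(-\frac12,\frac12)$ with $0\le\varphi\le\varphi(0)=1$. Let $\varphi_w$ be the periodization of $\varphi(\cdot/w)$. Then

$$f(x)=\sum_\nu z_\nu\,\varphi_w(x_1-x_1^\nu)\,P_\nu(x)$$

interpolates $z$. Each $x_1$ lies in at most $J$ of the supports, so $\|f\|_\infty\le Jm^{6/J-r-\varepsilon}\le m^{-r}$ for large $m$.

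By (9), the seminorm of order $\alpha_1$ in direction $1$ is $O(w^{-\alpha_1}m^{6/J-r-\varepsilon})$, which tends to zero by (19). In the other $J^2$ directions, $f$ has degree at most $J$, so its seminorms of order $J^3$ tend to zero as well. Since $1/\alpha_1+J^2/J^3=1/r$, the function belongs to the class for large $m$. ∎

**Theorem 5.** *For all $r,\lambda>0$ there are $\gamma,C>0$ with the following property. Let $m\ge C$ and $d\ge C\ln(m)$, and draw $m$ independent uniform points in $\mathbb T^d$. With probability at least $1-C/m$, every reconstruction map based on these points has worst-case uniform error at least $m^{-r+\gamma}$ on $\mathcal H^d_{r,\lambda}$. For $\lambda=1$ and $r\ge1$ one can take $\gamma=1/200$.*

*Proof.* Let $b_+=\max\{b,1\}$. Choose $B>b_+$ and an integer $p$ with $\sqrt{\pi p}>B$. Put

$$\gamma_1=r\Big(1-\frac{\ln b_+}{\ln B}\Big),\qquad\gamma_2=\frac{\ln(\sqrt{\pi p}/B)}{p\ln B},$$

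and take $0<\gamma<\gamma'<\min\{\gamma_1,\gamma_2\}$. For $\lambda=1$ and $r\ge1$, the values $B=7$ and $p=50$ permit $\gamma=1/200$.

Let $k=\lceil\ln m/\ln B\rceil$ and $G(x)=\prod_{i\le k}\cos^2(\pi x_i)$. We have

$$\int_0^1\cos^{2p}(\pi x)\,dx=4^{-p}\binom{2p}p\le(\pi p)^{-1/2}.$$

Averaging over translations gives a point $y$ with

$$\sum_\nu G(x^\nu-y)^p\le m(\pi p)^{-k/2}\le(B/\sqrt{\pi p})^k\le m^{-p\gamma_2}.$$

Set $g=m^{-r+\gamma'}G(\cdot-y)$. Since $\gamma'<\gamma_1$, we have $2m^{-r+\gamma'}\le b_+^{-kr}$ for large $m$. By (9), $g$ then belongs to the class, with $\alpha_1=\dots=\alpha_k=kr$.

The samples of $g$ are at most $m^{-r-\varepsilon}$, where $\varepsilon=\gamma_2-\gamma'>0$. On the event of Lemma 6, some $f$ in the class has the same samples and satisfies $\|f\|_\infty\le m^{-r}$. For large $m$,

$$\|f-g\|_\infty\ge m^{-r+\gamma'}-m^{-r}\ge2m^{-r+\gamma}.$$

Every reconstruction therefore errs by at least $m^{-r+\gamma}$ on one of these two functions. ∎

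For example, let $\lambda=1$ and $r\ge6$, and let $d$ lie between $C\ln(m)$ and a fixed power of $m$. Sampling along lines gives the worst-case error $m^{-r}$ up to logarithmic factors. With high probability, independent uniform points lose a fixed power of $m$, however the samples are processed.
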